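\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\Wt}{\mathcal{W}_2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{Ergodic Closed-Loop Control of Linear Mean-Field Systems\\
with Periodic Coefficients and Risk-Averse Costs}
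\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ergodic control of a linear mean-field stochastic differential equation with bounded periodic coefficients. The controls take values in a closed convex set, and the system is stabilizable by controls in the recession cone of that set. The running cost is a periodic function of the joint law of state and control. It is assumed to be locally Lipschitz, of quadratic growth, coercive and nondecreasing in convex order, but need not be smooth or convex. We first show that any trajectory with bounded energy per period can be dominated in convex order, up to an exponentially small error, by a Markov feedback with strong solutions. The feedback is defined on a Borel set of times and laws, and the diffusion may be degenerate and controlled. We deduce that one such feedback is optimal among all adapted controls, for all initial states. If the cost is convex, the feedback can be chosen periodic, with bounded regret and with a periodic measure that attracts all its solutions in time average. This extends the linear-quadratic theorem of Wu and Zhang. Examples show the role of the hypotheses.
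\end{abstract}

\section{Introduction}

The linear-quadratic (LQ) theory of mean-field stochastic systems was developed by Yong \cite{Y} in 2013 on a finite horizon, and by Huang, Li and Yong \cite{HLY} in 2015 on an infinite horizon. One splits the state into its mean and its fluctuation and solves a Riccati equation for each. The result is an optimal control which is affine in the state and its mean.

For long-run average costs, Mei, Wei and Yong \cite{MWY} treated constant coefficients and indefinite weights in 2021, using invariant measures. Bayraktar and Jian \cite{BJ1,BJ2} studied the mean-field ergodic LQ problem in 2025 and added common noise in 2026.

Periodic coefficients appear in the turnpike theorems of Sun and Yong \cite{SY} and of Sun, Yuan and Zhang \cite{SYZ}, both from 2024. The work closest to ours is that of Wu and Zhang \cite{WZ} from 2025. They considered a stabilizable periodic mean-field system with a uniformly positive definite quadratic cost and no constraints. Their main result \cite[Theorem 4.6]{WZ} identifies the best periodic stabilizing affine feedbacks, and expresses the value as an integral over one period by means of periodic measures \cite{FZ}. For systems without mean-field terms, they later allowed random periodic coefficients \cite{WZ2}, and Lin and Touzi \cite{LT} allowed general random coefficients and all open-loop controls. These results rest on Riccati equations, and hence on the quadratic form of the cost.

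Less is known for other costs. Fuhrman and Rud\`a \cite{FR} identified the ergodic value of nonlinear McKean--Vlasov systems under dissipativity and for bounded rewards; optimal controls are obtained there by verification, under further assumptions. Ma and Zhao \cite{MZ} studied periodic systems under weak dissipativity, and Sun and Yuan \cite{SYu} studied deterministic linear systems with strongly convex costs. Feedbacks for nonquadratic mean-field problems are usually built from the maximum principle, which needs smoothness and strong convexity \cite{CD}, or from mimicking theorems \cite{Gy,BS}, which give only weak solutions.

We keep the state equation of \cite{WZ} and allow a closed convex control set. We assume stabilizability by controls in its recession cone; without constraints this follows from the stabilizability assumed in \cite{WZ}. The cost is any periodic, coercive, locally Lipschitz function of the law, with quadratic growth, that does not decrease under mean-preserving spreads. We call such costs risk-averse. Their dependence on the means may be nonconvex. Theorem \ref{thm:main} shows that the ergodic value is a constant $\lambda$, and that the value on $[0,T]$ is $\lambda T+O(1)$. It also shows that $\lambda$ is attained by a Markov feedback whose closed-loop equation has a unique solution, which is strong. For convex costs, Theorem \ref{thm:convex} gives an optimal periodic feedback, a periodic measure and a one-period formula for $\lambda$, with no smoothness or strict convexity.

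Two restrictions should be noted. Our feedbacks are Borel maps with a domain, see Definition \ref{def:fb}. For the periodic feedback we prove that a strong solution exists and that every solution is optimal, but we do not claim uniqueness.

The main tool is Theorem \ref{thm:track}. Instead of reproducing the marginal laws of a good trajectory, we steer the system towards the laws that lie below them in convex order. The squared distance to this set is convex and smooth whatever the original cost is, so it can be minimized by a feedback. This distance was studied in \cite{ACJ,GJ}, and we use it together with Strassen's theorem \cite{St}. We also borrow the receding horizon estimate of Gr\"une and Rantzer \cite{GR}, Krylov's idea of selecting a Markov solution by a secondary criterion \cite{Kr}, and the averaging and gluing arguments of turnpike theory \cite{Ga,Le}.

Section 2 sets up the problem. Section 3 constructs the feedbacks and describes their long time behavior. Section 4 solves the ergodic problem and recovers the LQ case. Section 5 contains three examples.

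\section{Notation and Control Problem}

A \emph{basis} is a filtered probability space $(\Omega,\F,\{\F_t\}_{t\ge0},\PP)$ satisfying the usual conditions, together with a one-dimensional $\{\F_t\}$-Brownian motion $W$. We write $\|\zeta\|=(\E|\zeta|^2)^{1/2}$, and $\PP_\zeta$ for the law of $\zeta$. The space $\Pt(\R^d)$ of laws with finite second moment carries the Wasserstein distance $\Wt$. For a function $G$ on $\Pt(\R^d)$ we write $G(\zeta)$ for $G(\PP_\zeta)$. We call $G$ \emph{convex} if $\zeta\mapsto G(\zeta)$ is convex on the $L^2$ space of every probability space.

The \emph{convex order} $\eta\preceq\zeta$ means that $\E\varphi(\eta)\le\E\varphi(\zeta)$ for all convex Lipschitz $\varphi$. It is a relation between laws. By Strassen's theorem \cite{St}, it holds if and only if there are copies $\eta',\zeta'$ on a common space with $\E[\zeta'|\eta']=\eta'$. In that case $\|\zeta'-\eta'\|^2=\|\zeta\|^2-\|\eta\|^2$, so
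\begin{equation}\label{eq:norm}
\eta\preceq\zeta\quad\Longrightarrow\quad\|\eta\|\le\|\zeta\|,\ \text{ with equality only if }\PP_\eta=\PP_\zeta .
\end{equation}

Let $U\subset\R^m$ be nonempty, closed and convex. Fix $u_0\in U$, and let $\Gamma=\{w:U+w\subset U\}$ be the recession cone of $U$. The state equation in $\R^n$ is
\begin{equation}\label{eq:state}
\begin{aligned}
\mathrm{d}X_t={}&(A_tX_t+\ol A_t\E X_t+B_tu_t+\ol B_t\E u_t+b_t)\dd t\\
&+(C_tX_t+\ol C_t\E X_t+D_tu_t+\ol D_t\E u_t+\sigma_t)\dd W_t .
\end{aligned}
\end{equation}
A \emph{pair} on a time interval is an adapted solution $\zeta=(X,u)$ of \eqref{eq:state} with square integrable initial state, where $u$ is progressively measurable, $U$-valued, and $\|u_t\|^2$ is integrable on bounded intervals. A \emph{homogeneous pair} is defined in the same way, with $b=\sigma=0$ and with $\Gamma$ in place of $U$. The pairs on a given basis form a convex set, which is stable under adding homogeneous pairs.

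Given $F:[0,\infty)\times\Pt(\R^{n+m})\to\R$, put
\[
J_T(\zeta)=\int_0^TF(t,\zeta_t)\dd t,\qquad
\mathcal E(\zeta)=\liminf_{T\to\infty}\frac1TJ_T(\zeta).
\]
For $\xi\in L^2(\F_0;\R^n)$ on a given basis, $V_T(\xi)$ and $V(\xi)$ are the infima of $J_T$ and $\mathcal E$ over all pairs on that basis with $X_0=\xi$.

\begin{definition}\label{def:fb}
A \emph{feedback} consists of a Borel set $\mathcal D\subset[0,\infty)\times\Pt(\R^n)$, called its domain, and a Borel map $\alpha:[0,\infty)\times\R^n\times\Pt(\R^n)\to U$. A \emph{solution} of the feedback is a pair such that, for a.e.\ $t$,
\[
(t,\PP_{X_t})\in\mathcal D\qquad\text{and}\qquad u_t=\alpha(t,X_t,\PP_{X_t})\quad\text{a.s.}
\]
A solution is \emph{strong} if it is adapted to the augmented filtration generated by its initial state and the subsequent increments of $W$. The feedback is \emph{admissible} if on every basis there is a strong solution from every square integrable initial state. It is \emph{well-posed} if, in addition, there is no other solution. It is \emph{$\tau$-periodic} if $\mathbf 1_{\mathcal D}$ and $\alpha$ are $\tau$-periodic in $t$.
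\end{definition}

\noindent\textbf{Problem (CL-MFE).} Find an admissible feedback such that every solution $\zeta$, on every basis, satisfies $\mathcal E(\zeta)=V(X_0)$.

\medskip
Such a feedback is called \emph{optimal}, and the problem is then \emph{closed-loop solvable}. Our hypotheses are as follows.

\begin{assumption}
There are constants $\tau,\kappa,K_0>0$ with the following properties.

\noindent\textbf{(H1)} The coefficients of \eqref{eq:state} are deterministic, measurable, bounded and $\tau$-periodic.

\noindent\textbf{(H2)} $F$ is Borel and $\tau$-periodic in $t$, with $F(t,0)\le K_0$ and
\[
F(t,\zeta)\ge\kappa\|\zeta\|^2-K_0,\qquad
|F(t,\zeta)-F(t,\zeta')|\le K_0(1+\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|.
\]
Moreover $F$ is \emph{risk-averse}: $\eta\preceq\zeta$ implies $F(t,\eta)\le F(t,\zeta)$.

\noindent\textbf{(H3)} On every basis and for every $\chi\in L^2(\F_0;\R^n)$, there is a homogeneous pair $(Y,w)$ with $Y_0=\chi$ and $\int_0^\infty\|(Y_t,w_t)\|^2\dd t\le K_0\|\chi\|^2$.
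\end{assumption}

The letter $K$ denotes constants that may change between occurrences. Unless stated otherwise, they depend only on the data of the problem. The next lemma collects standard facts on convex functions.

\begin{lemma}\label{lem:cvx}
Let $G:\Pt(\R^d)\to\R$ be convex with $|G(\zeta)|\le L(1+\|\zeta\|^2)$. Then, with $K$ depending only on $L$:

\noindent(i) $|G(\zeta)-G(\zeta')|\le K(1+\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|$, and $\eta\preceq\zeta$ implies $G(\eta)\le G(\zeta)$.

\noindent(ii) Suppose also that
\begin{equation}\label{eq:sc}
G(\zeta+\zeta')+G(\zeta-\zeta')\le2G(\zeta)+L\|\zeta'\|^2\qquad\text{for all }\zeta,\zeta'.
\end{equation}
Then, whenever $\eta$ is measurable with respect to a $\sigma$-field $\G$,
\begin{equation}\label{eq:key}
G(\zeta)-G(\zeta')\le K(1+\|\eta\|)\big\|\E[\zeta-\zeta'|\G]\big\|+L\|\zeta-\eta\|\,\|\zeta-\zeta'\|.
\end{equation}
\end{lemma}

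\begin{proof}
The Lipschitz bound is the usual one for a convex function that is bounded on balls. Let $\E[\zeta|\eta]=\eta$, and take copies of $\zeta$ that are conditionally i.i.d.\ given $\eta$. Their averages tend to $\eta$ in $L^2$, so $G(\eta)\le G(\zeta)$ by convexity and continuity.

Under \eqref{eq:sc}, both $G$ and $\frac L2\|\cdot\|^2-G$ are convex. Hence $G$ has an $L$-Lipschitz gradient on $L^2$ \cite[Theorem 18.15]{BC}, and
\[
G(\zeta)-G(\zeta')\le\langle\nabla G(\zeta),\zeta-\zeta'\rangle
\le\langle\nabla G(\eta),\zeta-\zeta'\rangle+L\|\zeta-\eta\|\,\|\zeta-\zeta'\|.
\]
If $\E[\chi|\G]=0$, then $\eta\preceq\eta+s\chi$ for all real $s$, so $\langle\nabla G(\eta),\chi\rangle=0$. Since $\|\nabla G(\eta)\|\le K(1+\|\eta\|)$, we obtain \eqref{eq:key}.
\end{proof}

We denote by $\mathscr S$ the class of nonnegative functions that satisfy all hypotheses of Lemma \ref{lem:cvx}, including \eqref{eq:sc}, for some $L$.

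\begin{remark}\label{rem:scope}
By Lemma \ref{lem:cvx}, every periodic Borel convex cost with two-sided quadratic bounds satisfies (H2). Such a cost may contain $\E|u|$, standard deviations or expected shortfalls. More generally, $\Psi(t,\E\zeta,G_1(\zeta),\dots,G_l(\zeta))$ is risk-averse if the $G_i$ are as in Lemma \ref{lem:cvx} and $\Psi$ is nondecreasing in its last $l$ arguments. Condition (H3) holds for every $U$ if the uncontrolled homogeneous system is mean-square exponentially stable.

The setting of \cite{WZ} is a special case. Write $\wh A=A+\ol A$, and similarly for other letters. There $U=\R^m$ and
\begin{equation}\label{eq:lq}
\begin{aligned}
F(t,(X,u))={}&\E\big[\langle Q_tX,X\rangle+2\langle S_tX,u\rangle+\langle R_tu,u\rangle+2\langle q_t,X\rangle+2\langle\rho_t,u\rangle\big]\\
&+\langle\ol Q_t\E X,\E X\rangle+2\langle\ol S_t\E X,\E u\rangle+\langle\ol R_t\E u,\E u\rangle .
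\end{aligned}
\end{equation}
The assumptions of \cite{WZ} are the following.
\begin{itemize}
\item[(A1)] All coefficients are bounded and $\tau$-periodic.
\item[(A2)] $R$, $\wh R$, $Q-S^\top R^{-1}S$ and $\wh Q-\wh S^\top\wh R^{-1}\wh S$ are uniformly positive definite.
\item[(A3)] There are bounded $\tau$-periodic $\Theta,\wh\Theta$ such that $\mathrm d\Phi=(A+B\Theta)\Phi\dd t+(C+D\Theta)\Phi\dd W$, $\Phi_0=I$, and $\dot y=(\wh A+\wh B\wh\Theta)y$ are mean-square exponentially stable.
\end{itemize}
Splitting $\zeta$ into $\E\zeta$ and $\zeta-\E\zeta$ shows that $F(t,\cdot)-\kappa'\|\cdot\|^2$ is convex for some $\kappa'>0$, so (H2) holds. For (H3) take $w=\Theta(Y-y)+\wh\Theta y$ with $y=\E Y$. Then $y$ decays exponentially, and the covariance equation gives
\[
\|Y_t-y_t\|^2=\|\Phi_t(Y_0-y_0)\|^2+\int_0^t\|\Phi_t\Phi_s^{-1}(\wh C_s+\wh D_s\wh\Theta_s)y_s\|^2\dd s .
\]
This decays exponentially too, because $\|\Phi_t\Phi_s^{-1}\|$ decays exponentially in $t-s$ \cite[Corollary 3.4]{SY}.
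\end{remark}

Put $I_j=[j\tau,(j+1)\tau]$ and $a_j(\zeta)=(\int_{I_j}\|\zeta_t\|^2\dd t)^{1/2}$. By It\^o's isometry, $\|X_t-X_s\|\le K(1+a_j(\zeta))$ for $s,t\in I_j$. Averaging over $s$ gives
\begin{equation}\label{eq:sup}
\sup_{t\in I_j}\|X_t\|\le K(1+a_j(\zeta)).
\end{equation}
The term $1$ can be dropped for a homogeneous pair or a difference of two pairs. From (H2),
\begin{equation}\label{eq:lip}
\int_{I_j}|F(t,\zeta_t)-F(t,\zeta'_t)|\dd t\le K\big(1+a_j(\zeta)+a_j(\zeta-\zeta')\big)a_j(\zeta-\zeta').
\end{equation}
Shifting the time of a basis by $k\tau$ gives another basis. By periodicity, statements about initial time $0$ therefore apply at initial time $k\tau$.

\begin{lemma}\label{lem:stab}
Assume (H1) and (H3). There is $r\in(0,1)$ such that, for every $k\ge0$ and $\chi\in L^2(\F_{k\tau};\R^n)$, some homogeneous pair $(Y,w)$ on $[k\tau,\infty)$ satisfies $Y_{k\tau}=\chi$ and
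\[
\|Y_{j\tau}\|+a_j(Y,w)\le Kr^{j-k}\|\chi\|,\qquad j\ge k.
\]
We call it a \emph{correction} from $\chi$.
\end{lemma}

\begin{proof}
Let $k=0$. By \eqref{eq:sup}, the pair in (H3) satisfies $\sum_j\|Y_{j\tau}\|^2\le K\|\chi\|^2$. Hence $\|Y_{j\tau}\|\le\|\chi\|/2$ for some $1\le j\le\lceil4K\rceil$. Apply (H3) again at time $j\tau$, and repeat.
\end{proof}

\section{Long time behavior of closed-loop systems}

Throughout this section we assume (H1). The linearity of \eqref{eq:state} enters through the following fact.

\begin{lemma}\label{lem:cond}
Let $\zeta$ be a pair with initial time $s$, let $\eta$ be an $\F_s$-measurable random vector, and let $\G=\sigma(\eta,\,W_t-W_s:t\ge s)$. Then $\E[\zeta_t|\G]$ has a version which is a pair with initial state $\E[X_s|\eta]$ and is a nonanticipative functional of $(\eta,W-W_s)$. Evaluating this functional on any basis, at an $\F_s$-measurable copy of $\eta$, gives a pair with the same law.
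\end{lemma}

\begin{proof}
Let $\G_t=\sigma(\eta,\,W_{t'}-W_s:s\le t'\le t)$. Increments after $t$ are independent of $\F_t$, so $\E[\,\cdot\,|\G]=\E[\,\cdot\,|\G_t]$ on $L^2(\F_t)$. The identity $\E[\int\gamma\dd W|\G]=\int\E[\gamma|\G]\dd W$ holds for elementary integrands, and extends by isometry. Now condition \eqref{eq:state} on $\G$. The coefficients are deterministic, the means are unchanged, and $\E[u_t|\G]\in U$. This proves the first claim. The last claim holds because the joint law of $(\eta,W-W_s)$ is determined by $\PP_\eta$.
\end{proof}

It follows that the convex order can be propagated in time.

\begin{proposition}\label{prop:dom}
(i) Let $\bar\zeta=(\bar X,\bar u)$ be a pair with initial time $s$. Let $\eta\preceq\bar X_s$ be $\F_s$-measurable on a possibly different basis. Then that basis carries a pair $\zeta$ with $X_s=\eta$, with $X_t\preceq\bar X_t$ for all $t$, and with $\zeta_t\preceq\bar\zeta_t$ for a.e.\ $t$.

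\noindent(ii) Let $\bar\zeta$ be a pair on $[0,\tau]$ with $\bar X_\tau\preceq\bar X_0$. Then there is a pair $\zeta$ on $[0,\infty)$ with $\zeta_{t+k\tau}\preceq\bar\zeta_t$ for all $k\ge0$ and a.e.\ $t\in[0,\tau]$.
\end{proposition}

\begin{proof}
Add an independent uniform variable to the initial $\sigma$-field of the basis of $\bar\zeta$. By Strassen's theorem, the enlarged basis carries an $\F_s$-measurable copy $\eta'$ of $\eta$ with $\E[\bar X_s|\eta']=\eta'$. Apply Lemma \ref{lem:cond} to $\bar\zeta$ and $\eta'$, and evaluate the functional at $\eta$. Jensen's inequality gives (i). For (ii), apply (i) on successive periods. This is possible because $X_{k\tau}\preceq\bar X_0$ leads to $X_{(k+1)\tau}\preceq\bar X_\tau\preceq\bar X_0$.
\end{proof}

For $\nu\in\Pt(\R^d)$ and $\zeta\in L^2(\Omega;\R^d)$, let $d(\zeta,\nu)$ be the $L^2$ distance from $\zeta$ to the set $\{\eta\in L^2(\Omega;\R^d):\eta\preceq\nu\}$. We need the following properties; compare \cite{ACJ,GJ}.

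\begin{lemma}\label{lem:dist}
The distance $d(\zeta,\nu)$ is attained at a Borel function of $\zeta$ and depends only on $\PP_\zeta$ and $\nu$. It is $1$-Lipschitz in $\nu$ for $\Wt$, and $d(\cdot,\nu)^2\in\mathscr S$. If $\bar\zeta$ has law $\nu$, then
\begin{equation}\label{eq:d}
\|\zeta\|-\|\bar\zeta\|\le d(\zeta,\nu)\le\|\zeta\|+\|\bar\zeta\|.
\end{equation}
\end{lemma}

\begin{proof}
The set is closed and convex, contains the mean of $\nu$, and is stable under conditional expectation. So the projection $\eta$ of $\zeta$ satisfies $\eta=\E[\eta|\zeta]$. Hence $d(\zeta,\nu)$ is the minimum of $\|\zeta-\gamma(\zeta)\|$ over Borel maps $\gamma$ with $\gamma(\zeta)\preceq\nu$, which depends only on the laws. The squared distance to a convex set is convex. It satisfies \eqref{eq:sc} with $L=2$, by the parallelogram law for $\|\zeta\pm\zeta'-\eta\|^2$. The bounds \eqref{eq:d} follow from \eqref{eq:norm}.

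Finally, on an extension choose $Z\sim\nu$ and $Z'\sim\nu'$ with $\E[Z|\eta]=\eta$ and $\|Z-Z'\|=\Wt(\nu,\nu')$. Then $\E[Z'|\eta]\preceq\nu'$ lies within $\Wt(\nu,\nu')$ of $\eta$.
\end{proof}

Now fix a \emph{reference pair} $\bar\zeta=(\bar X,\bar u)$ on $[0,\infty)$. After changing $\bar u$ on a null set of times, $\|\bar\zeta_t\|$ is finite for every $t$. Set
\[
d_t(\zeta)=d(\zeta,\PP_{\bar\zeta_t}),\qquad \delta_k(\xi)=d(\xi,\PP_{\bar X_{k\tau}}),\qquad
\ell_k(\zeta)=\delta_k(X_{k\tau})^2+\int_{I_k}d_t(\zeta_t)^2\dd t .
\]
We first solve an auxiliary problem on one period $I_k=[t_0,t_1]$. Given $\varepsilon\in[0,1]$ and $g\in\mathscr S$ on $\Pt(\R^n)$, put $f(t,(X,u))=d_t(X,u)^2+\varepsilon\|u\|^2$ and
\begin{equation}\label{eq:aux}
h(s,\xi)=\inf\Big\{\int_s^{t_1}f(t,\zeta_t)\dd t+g(X_{t_1}):\ \zeta\text{ a pair on }[s,t_1],\ X_s=\xi\Big\}.
\end{equation}

\begin{proposition}\label{prop:fb}
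The value $h(s,\xi)$ depends only on $s$ and $\PP_\xi$, and $h(s,\cdot)\in\mathscr S$ with a constant uniform in $s\in I_k$. There is an admissible feedback on $[t_0,t_1)$ all of whose solutions attain $h(t_0,X_{t_0})$. If $\varepsilon>0$, this feedback is well-posed.
\end{proposition}

\begin{proof}
In this proof constants may also depend on $g$ and $\bar\zeta$. With $\beta_t=1+\|\bar\zeta_t\|$, \eqref{eq:d} and convexity give
\begin{equation}\label{eq:f}
\tfrac12\|\zeta\|^2-\beta_t^2\le f(t,\zeta)\le K(\beta_t^2+\|\zeta\|^2),\qquad
f(t,\zeta)-f(t,\zeta')\le K(\beta_t+\|\zeta\|)\|\zeta-\zeta'\|.
\end{equation}

\emph{Step 1: selection of a minimizer.} The functional in \eqref{eq:aux} is convex, continuous and coercive in $u$. Among its minimizers there is thus a unique one of least $L^2$ norm, denoted $u^{s,\xi}$. Conditioning on $(\xi,W-W_s)$ increases neither the functional nor the norm, by Lemmas \ref{lem:cond} and \ref{lem:cvx}(i). So $u^{s,\xi}$ is a nonanticipative functional of $(\xi,W-W_s)$. The minimization over such functionals involves only $s$ and $\PP_\xi$. Hence $h(s,\xi)$ and the functional representing $u^{s,\xi}$ are the same for all bases and all $\xi$ with a given law.

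Convexity of $h(s,\cdot)$ follows by taking convex combinations of pairs, and quadratic growth by using the control $u_0$. If $u^{s,\xi}$ is applied from $\xi\pm\xi'$, the states are $X\pm Y$ with $\sup_t\|Y_t\|\le K\|\xi'\|$. Since $f(t,\cdot)$ and $g$ satisfy \eqref{eq:sc}, so does $h(s,\cdot)$, uniformly in $s$.

By concatenation of controls, along any pair on $[s,t_1]$ the function
\begin{equation}\label{eq:phi}
\phi(t)=\int_s^tf(t',\zeta_{t'})\dd t'+h(t,X_t)
\end{equation}
is nondecreasing. It is constant exactly when the pair is a minimizer. Moreover, if $X$ is the state of $u^{s,\xi}$, then
\begin{equation}\label{eq:flow}
u^{s,\xi}=u^{t,X_t}\quad\text{a.e.\ on }[t,t_1].
\end{equation}
Otherwise, replacing the tail by $u^{t,X_t}$ would give a minimizer of smaller norm.

\emph{Step 2: the feedback.} Let $\mathcal D$ be the set of $(s,\mu)\in[t_0,t_1)\times\Pt(\R^n)$ such that, for $\xi\sim\mu$, some $\upsilon\in L^2$ satisfies
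\begin{equation}\label{eq:leb}
\lim_{s'\downarrow s}\frac1{s'-s}\int_s^{s'}\|u_t^{s,\xi}-\upsilon\|^2\dd t=0 .
\end{equation}
Such a $\upsilon$ is unique and $U$-valued. It is measurable for $\F_{s+}=\F_s$ and also for $\sigma(\xi,W-W_s)$, so $\upsilon=\E[\upsilon|\xi]$. By Step 1, neither \eqref{eq:leb} nor the function expressing $\upsilon$ in terms of $\xi$ depends on the choice of $\xi$ or of the basis. We show that $\mathcal D$ is Borel and that this function has a jointly Borel version $\alpha(s,x,\mu)$.

Take a basis with separable $L^2$ and with an $\F_0$-measurable uniform variable. Using a Borel isomorphism of $\R^n$ with $[0,1]$ and quantile functions, choose a Borel map $\mu\mapsto\xi_\mu\in L^2(\F_0;\R^n)$ with $\xi_\mu\sim\mu$. Regard the functional in \eqref{eq:aux}, started at $(s,\xi_\mu)$, as defined on the fixed set of $U$-valued controls on $I_k$. Add $j^{-1}\int_{I_k}\|u_t\|^2\dd t$ to it. The sum is Borel in $(s,\mu)$, and continuous and uniformly convex in $u$. Its minimizer is therefore the limit of near-minimizers chosen measurably from a countable dense set, and is Borel in $(s,\mu)$. As $j\to\infty$, these Tikhonov minimizers converge in norm to the minimizer of least norm, which equals $u^{s,\xi_\mu}$ on $[s,t_1]$.

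It follows that $\upsilon_j=j\int_s^{(s+1/j)\wedge t_1}u_t^{s,\xi_\mu}\dd t$ is Borel in $(s,\mu)$. The set $\mathcal D$ is where $\upsilon_j$ converges and its limit satisfies \eqref{eq:leb} along $s'=s+1/j$. So $\mathcal D$ is Borel, and $\upsilon$ is Borel on $\mathcal D$. Let $Q_l(x)$ be the dyadic cube of side $2^{-l}$ containing $x$, and define
\[
\alpha(s,x,\mu)=\lim_{l\to\infty}\frac{\E[\upsilon\,\mathbf 1_{\{\xi_\mu\in Q_l(x)\}}]}{\mu(Q_l(x))}
\]
when $(s,\mu)\in\mathcal D$ and the limit exists. Put $\alpha=u_0$ otherwise. Then $\alpha$ is Borel and $U$-valued, and $\upsilon=\alpha(s,\xi_\mu,\mu)$ by martingale convergence.

Let $u=u^{t_0,\xi}$, with state $X$. Almost every $t$ is a Lebesgue point, in quadratic mean, of the $L^2(\Omega)$-valued function $u$. At such a point, \eqref{eq:flow} shows that \eqref{eq:leb} holds for $(t,X_t)$ with $\upsilon=u_t$. So $(X,u)$ is a strong solution, and the feedback is admissible.

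\emph{Step 3: every solution is a minimizer.} Let $\zeta$ be any solution, and let $\phi$ be given by \eqref{eq:phi} with $s=t_0$. Constants may now depend on $\sup_t\|X_t\|$. For $s<s'$ in $I_k$, let $\zeta'=(X',u')$ be the pair with control $u^{s,X_s}$ and $X'_s=X_s$, and put
\[
\mathfrak m=\int_s^{s'}(\beta_t^2+\|\zeta_t\|^2)\dd t,\qquad
\mathfrak e=\int_s^{s'}\|\zeta_t-\zeta'_t\|^2\dd t .
\]
Since $\zeta'$ is a minimizer,
\begin{equation}\label{eq:inc}
0\le\phi(s')-\phi(s)=\int_s^{s'}\big(f(t,\zeta_t)-f(t,\zeta'_t)\big)\dd t+h(s',X_{s'})-h(s',X'_{s'}).
\end{equation}
The state equation gives
\[
\|X_{s'}-X_s\|^2\le K\mathfrak m,\qquad\|X_{s'}-X'_{s'}\|^2\le K\mathfrak e,\qquad
\big\|\E[X_{s'}-X'_{s'}|\F_s]\big\|^2\le K(s'-s)\mathfrak e\le K\mathfrak m\mathfrak e .
\]
By \eqref{eq:key} with $\eta=X_s$ and $\G=\F_s$, the difference of the $h$ terms in \eqref{eq:inc} is at most $K\sqrt{\mathfrak m\mathfrak e}$. The last inequality in \eqref{eq:f} then yields
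\begin{equation}\label{eq:me}
0\le\phi(s')-\phi(s)\le K\sqrt{\mathfrak m\mathfrak e}.
\end{equation}
Inserting instead the first two inequalities of \eqref{eq:f} into \eqref{eq:inc}, we get $\int_s^{s'}\|\zeta'_t\|^2\dd t\le K\mathfrak m+K\sqrt{\mathfrak m\mathfrak e}$. Thus $\mathfrak e\le K\mathfrak m+K\sqrt{\mathfrak m\mathfrak e}$, that is, $\mathfrak e\le K\mathfrak m$. By \eqref{eq:me}, $\phi$ is absolutely continuous.

For a.e.\ $s$ we have $\mathfrak m=O(s'-s)$ as $s'\downarrow s$. We also have $\mathfrak e=o(s'-s)$ for a.e.\ $s$. Indeed, $u$ has the right Lebesgue value $u_s=\alpha(s,X_s,\PP_{X_s})$, and so does $u'$ by \eqref{eq:leb}; and $X-X'$ is continuous in $L^2$ and vanishes at $s$. By \eqref{eq:me}, $\phi'=0$ a.e. Hence $\phi$ is constant and $\zeta$ is a minimizer. If $\varepsilon>0$, the minimizer is unique by strict convexity.
\end{proof}

A suitable choice of terminal costs now gives exponential tracking in convex order.

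\begin{theorem}\label{thm:track}
Assume (H1) and (H3), and let the reference pair satisfy $\sup_ka_k(\bar\zeta)\le\Lambda$. There are $K>0$ and $\varrho\in(0,1)$, independent of $\bar\zeta$, with the following properties.

\noindent(i) There is an admissible feedback all of whose solutions satisfy $\ell_k(\zeta)\le K\varrho^k\delta_0(X_0)^2$ for all $k$. It is $l\tau$-periodic if $t\mapsto\PP_{\bar\zeta_t}$ is $l\tau$-periodic for some integer $l\ge1$.

\noindent(ii) There is a well-posed feedback whose solutions satisfy $\ell_k(\zeta)\le K\varrho^k(\delta_0(X_0)^2+\Lambda^2)$ for all $k$.

\noindent(iii) Under (H2), all solutions of either feedback satisfy
\[
J_T(\zeta)\le J_T(\bar\zeta)+K(1+\Lambda^2+\|X_0\|^2),\qquad T\ge0 .
\]
\end{theorem}

\begin{proof}
Let $g_k^N(\xi)$ be the infimum of $\ell_k+\dots+\ell_{k+N-1}$ over pairs with $X_{k\tau}=\xi$, and let $g_k^0=0$. Then $g_k^{N+1}=\delta_k^2+h(k\tau,\cdot)$, where $h$ is given by \eqref{eq:aux} with $\varepsilon=0$ and $g=g_{k+1}^N$. By Proposition \ref{prop:fb} and induction on $N$, we have $g_k^N\in\mathscr S$, and the infimum is attained.

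Let $\eta\preceq\bar X_{k\tau}$ be the function of $\xi$ with $\|\xi-\eta\|=\delta_k(\xi)$. Take the pair from $\eta$ given by Proposition \ref{prop:dom}(i), and add a correction from $\xi-\eta$. The sum starts at $\xi$ and satisfies $\ell_j\le Kr^{2(j-k)}\delta_k(\xi)^2$. Hence there is $M\ge1$, independent of $\bar\zeta$, such that
\begin{equation}\label{eq:g}
g_k^N\le M\delta_k^2\qquad\text{for all }k,N.
\end{equation}
Along a minimizer for $g_k^N(\xi)$, some $j\in\{k,\dots,k+N-1\}$ therefore satisfies $\delta_j(X_{j\tau})^2\le M\delta_k(\xi)^2/N$. Follow this minimizer until time $j\tau$ and apply \eqref{eq:g} there. This gives
\begin{equation}\label{eq:mpc}
g_k^{N+1}\le g_k^N+\frac{M^2}{N}\delta_k^2 .
\end{equation}

Fix $N\ge4M^2$ and numbers $0\le\varepsilon_k\le1/(8M)$. On the $k$th period use the feedback of Proposition \ref{prop:fb} with $\varepsilon=\varepsilon_k$ and $g=g_{k+1}^N$. The resulting feedback on $[0,\infty)$ is admissible. Let $\zeta$ be any solution, and abbreviate $G_k=g_k^N(X_{k\tau})$ and $\delta_k=\delta_k(X_{k\tau})$.

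On $I_k$, compare $\zeta$ with a minimizer $(X^\circ,u^\circ)$ for $\varepsilon=0$ from the same state. By \eqref{eq:d} and \eqref{eq:g}, $\int_{I_k}\|u^\circ_t\|^2\dd t\le2M\delta_k^2+2\Lambda^2$. Together with \eqref{eq:mpc}, this gives
\[
\ell_k+G_{k+1}\le g_k^{N+1}(X_{k\tau})+\varepsilon_k(2M\delta_k^2+2\Lambda^2)
\le G_k+\tfrac12\delta_k^2+2\varepsilon_k\Lambda^2 .
\]
Since $G_k/M\le\delta_k^2\le\ell_k$, we obtain
\[
\ell_k\le2G_k+4\varepsilon_k\Lambda^2,\qquad
G_{k+1}\le\Big(1-\frac1{2M}\Big)G_k+2\varepsilon_k\Lambda^2 .
\]
Fix $\varrho\in(1-\frac1{2M},1)$. The choice $\varepsilon_k=0$ proves the estimate in (i). If the reference laws are periodic, the auxiliary problems repeat with the same period, and we repeat the feedback accordingly. The choice $\varepsilon_k=2^{-k}/(8M)$ proves (ii).

For (iii), compare $\zeta_t$ with its projection. By (H2) and \eqref{eq:norm},
\[
F(t,\zeta_t)\le F(t,\bar\zeta_t)+K\big(1+\|\bar\zeta_t\|+d_t(\zeta_t)\big)d_t(\zeta_t).
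\]
So $J_T(\zeta)-J_T(\bar\zeta)\le K\sum_k(1+\Lambda+\sqrt{\ell_k})\sqrt{\ell_k}$. It remains to note that $\delta_0(X_0)\le\|X_0\|+K(1+\Lambda)$, by \eqref{eq:d} and \eqref{eq:sup}.
\end{proof}

\section{Ergodic optimal control problem}

We now construct good reference pairs. Assume (H1)--(H3) unless stated otherwise.

The \emph{canonical basis} is the two-sided Wiener space, with $\F_t$ the augmented $\sigma$-field of the increments on $(-\infty,t]$. The shift $(\theta\xi)(\omega)=\xi(\omega(\tau+\cdot)-\omega(\tau))$ preserves laws and maps $L^2(\F_t)$ onto $L^2(\F_{t+\tau})$. A process $\zeta$ is a pair on $I+\tau$ if and only if $\theta^{-1}\zeta_{\cdot+\tau}$ is a pair on $I$, and their costs agree. A pair on this basis is \emph{$k\tau$-periodic} if $\zeta_{t+k\tau}=\theta^k\zeta_t$ for all $t\ge0$. Such pairs correspond to pairs on $[0,k\tau]$ with $X_{k\tau}=\theta^kX_0$, and their laws are $k\tau$-periodic.

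\begin{lemma}\label{lem:close}
For every pair $\zeta$ on $[0,k\tau]$ on the canonical basis, there is a $k\tau$-periodic pair $\zeta'$ with $\sum_{j<k}a_j(\zeta'-\zeta)\le K(\|X_0\|+\|X_{k\tau}\|)$.
\end{lemma}

\begin{proof}
Let $(Y,w)$ be a correction from $\chi=\theta^{-k}X_{k\tau}-X_0\in L^2(\F_0;\R^n)$. The series
\[
(\tilde Y,\tilde w)_t=\sum_{i\ge0}\theta^{-ik}(Y,w)_{t+ik\tau},\qquad 0\le t\le k\tau,
\]
defines a homogeneous pair with $\sum_{j<k}a_j(\tilde Y,\tilde w)\le K\|\chi\|$. By telescoping, $\tilde Y_0-\theta^{-k}\tilde Y_{k\tau}=\chi$. Take $\zeta'=\zeta+(\tilde Y,\tilde w)$.
\end{proof}

In particular there is a $\tau$-periodic pair, and we fix one, $\zeta^0$. Let $v_N$ be the infimum of $J_{N\tau}$ over all pairs on the canonical basis, with free initial state, and let $v_0=0$. Then $|v_N|\le KN$ and $v_{N+N'}\ge v_N+v_{N'}$. By Fekete's lemma we may define
\begin{equation}\label{eq:lambda}
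\lambda=\lim_{N\to\infty}\frac{v_N}{N\tau}=\sup_{N\ge1}\frac{v_N}{N\tau}.
\end{equation}

\begin{lemma}\label{lem:energy}
If a pair on the canonical basis satisfies $J_{N\tau}(\zeta)\le v_N+1$, then $a_j(\zeta)\le K$ for $0\le j<N$, with $K$ independent of $N$.
\end{lemma}

\begin{proof}
Write $a_j=a_j(\zeta)$. Put $E_j=\sum_{i=j}^{N-1}r^{i-j}a_i^2$ for $0\le j<N$, and $E_j=0$ for all other integers $j$.

Let $0\le i<l\le N$. Build a competitor equal to $\zeta$ before $i\tau$, to $\zeta^0$ plus a correction on $[i\tau,l\tau]$, and to $\zeta$ plus a correction after $l\tau$. The corrections are chosen to make the state continuous. If $i=0$, we omit the first correction, since the initial state is free. If $l=N$, there is no second correction.

By \eqref{eq:sup} and Lemma \ref{lem:stab}, the middle part costs at most $K(l-i+E_i)$. The second correction starts from some $\chi$ with $\|\chi\|^2\le K(1+E_i+E_l)$. By \eqref{eq:lip}, it raises the cost by at most
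\[
K\sum_{j=l}^{N-1}(1+a_j+\|\chi\|)r^{j-l}\|\chi\|\le K(1+E_i+E_l).
\]
Near-optimality and coercivity give $\sum_{j=i}^{l-1}a_j^2\le K(l-i+E_i+E_l)$, where $E_i$ may be dropped if $i=0$. Since $E_j=a_j^2+rE_{j+1}$ for $0\le j<N$, there is a constant $K_1$ such that
\begin{equation}\label{eq:E}
\sum_{j=i}^{l-1}E_j\le K_1(l-i+E_i+E_l)\qquad\text{for all integers }i<l.
\end{equation}
Let $E_{j_*}=\max_jE_j$, and let $L=\lceil8K_1^2\rceil$. By \eqref{eq:E}, among any $L$ consecutive integers there is one with $E_j\le K_1(1+2E_{j_*}/L)$. Choose such integers $i\in[j_*-L,j_*-1]$ and $l\in[j_*+1,j_*+L]$. A second use of \eqref{eq:E} gives $E_{j_*}\le2K_1L+2K_1^2+\frac12E_{j_*}$, which bounds $E_{j_*}$.
\end{proof}

\begin{proposition}\label{prop:ref}
(i) For each $k\ge1$ there is a $k\tau$-periodic pair $\zeta^k$ with $\sup_ja_j(\zeta^k)\le K$ and $J_{k\tau}(\zeta^k)\le\lambda k\tau+K$.

\noindent(ii) Every pair, on every basis, satisfies $J_T(\zeta)\ge\lambda T-K$ for all $T\ge0$.

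\noindent(iii) For each nondecreasing unbounded $\psi:[0,\infty)\to[1,\infty)$ there is a pair $\zeta^\psi$ with $\sup_ja_j(\zeta^\psi)\le K$ and $J_T(\zeta^\psi)\le\lambda T+K\psi(T)$ for all $T\ge0$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:close} to a pair with $J_{k\tau}\le v_k+1$. By Lemma \ref{lem:energy}, \eqref{eq:sup} and \eqref{eq:lip}, the resulting pair $\zeta^k$ satisfies $\sup_ja_j(\zeta^k)\le K$ and $J_{k\tau}(\zeta^k)\le v_k+K$. Since $v_k\le\lambda k\tau$, this proves (i).

Next, $v_{jk}\le jJ_{k\tau}(\zeta^k)$ for all $j$, so \eqref{eq:lambda} gives $v_k\ge\lambda k\tau-K$. As $F\ge-K_0$, (ii) follows on the canonical basis. On any other basis, condition the pair on $W$ and transfer it to the canonical basis by Lemma \ref{lem:cond}. Risk aversion ensures that the cost does not increase.

For (iii), choose integers $0=k_0<k_1<\cdots$ with $\psi(k_i\tau)\ge i+1$. On $[k_i\tau,k_{i+1}\tau]$ use the shift of a pair with $J_{N\tau}\le v_N+1$, where $N=k_{i+1}-k_i$. The first $j$ periods of this block cost at most $v_N+1-v_{N-j}\le\lambda j\tau+K$. So each initial segment of a block costs at most $\lambda$ times its length plus $K$.

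By Lemma \ref{lem:energy} and \eqref{eq:sup}, the state has jumps of norm at most $K$ at the times $k_i\tau$. Cancel each jump by adding a correction on $[k_i\tau,\infty)$. The sum $\zeta^\psi$ is a pair with $\sup_ja_j(\zeta^\psi)\le K$, and by \eqref{eq:lip} each correction adds at most $K$ to the cost. At most $\psi(T)$ blocks begin in $[0,T]$, which proves (iii).
\end{proof}

Combining these reference pairs with Theorem \ref{thm:track} gives our first main result.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). Then Problem (CL-MFE) is closed-loop solvable, with a well-posed optimal feedback. More precisely, the following statements hold.

\noindent(i) On every basis and for every $\xi\in L^2(\F_0;\R^n)$, we have $V(\xi)=\lambda$ and
\begin{equation}\label{eq:VT}
\lambda T-K\le V_T(\xi)\le\lambda T+K(1+\|\xi\|^2),\qquad T\ge0 .
\end{equation}

\noindent(ii) For each nondecreasing unbounded $\psi:[0,\infty)\to[1,\infty)$, there is a well-posed feedback whose solutions satisfy
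\[
-K\le J_T(\zeta)-\lambda T\le K(\psi(T)+\|X_0\|^2),\qquad T\ge0 .
\]

\noindent(iii) For each $k\ge1$, there is an admissible $k\tau$-periodic feedback all of whose solutions satisfy $\limsup_{T\to\infty}J_T(\zeta)/T\le\lambda+K/k$.

Conversely, under (H1) and (H2), if the upper bound in \eqref{eq:VT} holds on every basis with some constants $\lambda$ and $K$, then (H3) holds for some $K_0$.
\end{theorem}

\begin{proof}
All lower bounds are contained in Proposition \ref{prop:ref}(ii). Theorem \ref{thm:track} with $\bar\zeta=\zeta^\psi$ gives (ii). Choosing $\psi(T)=o(T)$ shows that $V(\xi)=\lambda$ and that this feedback is optimal. Theorem \ref{thm:track} with $\bar\zeta=\zeta^k$ gives (iii). If $(k-1)\tau<T\le k\tau$, then $J_T(\zeta^k)\le\lambda T+K$, so the same theorem gives the upper bound in \eqref{eq:VT}.

For the converse, fix $\chi\in L^2(\F_0;\R^n)$. By the upper bound and coercivity, there are pairs $\zeta^{(N)}$ on $[0,N]$ that start at $N\chi$ and satisfy
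\[
\int_0^N\|\zeta^{(N)}_t\|^2\dd t\le K(N+N^2\|\chi\|^2).
\]
Extend $(Y^N,w^N)=\zeta^{(N)}/N$ by zero. A subsequence converges weakly to some $(Y,w)$ with $\int_0^\infty\|(Y_t,w_t)\|^2\dd t\le K\|\chi\|^2$. On $[0,N]$, the process $(Y^N,w^N)$ solves \eqref{eq:state} from $\chi$ with $b/N,\sigma/N$ in place of $b,\sigma$. So the limit solves the homogeneous equation from $\chi$. For each $z\in U$ we have $(1-1/N)z+w^N\in U$ on $[0,N]$, and hence $z+w\in U$ a.e. Using a countable dense set of points $z$, we conclude that $w$ is $\Gamma$-valued.
\end{proof}

For convex costs, a reference pair of period $\tau$ suffices.

\begin{proposition}\label{prop:per}
Assume (H1)--(H3), and let $F(t,\cdot)$ be convex for every $t$. Among the $\tau$-periodic pairs with $J_\tau=\lambda\tau$ there is a unique one, $\zeta^*=(X^*,u^*)$, that minimizes $a_0$. Put $\nu_t=\PP_{\zeta^*_t}$. If a pair $\zeta$, on any basis, satisfies $\int_{I_k}d(\zeta_t,\nu_t)^2\dd t\to0$ as $k\to\infty$, then
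\begin{equation}\label{eq:ces}
\lim_{T\to\infty}\frac1T\int_0^T\Wt(\PP_{\zeta_t},\nu_t)^2\dd t=0 .
\end{equation}
\end{proposition}

\begin{proof}
Consider the Hilbert space of processes on $[0,\tau]$, on the canonical basis, with norm $a_0$. By \eqref{eq:sup}, the pairs form a closed convex subset, on which $X_0$ and $X_\tau$ are continuous affine maps. So the $\tau$-periodic pairs also form a closed convex set. On that set $J_\tau\ge\lambda\tau$, by Proposition \ref{prop:ref}(ii). The average $k^{-1}\sum_{j<k}\theta^{-j}\zeta^k_{\cdot+j\tau}$ is $\tau$-periodic, and by convexity its cost is at most $\lambda\tau+K/k$. Since $J_\tau$ is convex, continuous and coercive, its minimum $\lambda\tau$ is attained on a nonempty closed convex set. This defines $\zeta^*$. Write $a_*=a_0(\zeta^*)$.

Let $\zeta$ be as in the statement, and let $\zeta'=(X',u')$ be its conditional expectation given $W$. By Lemma \ref{lem:cond} we may also regard $\zeta'$ as a pair on the canonical basis. By Lemmas \ref{lem:cvx}(i) and \ref{lem:dist},
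\[
d(\zeta'_t,\nu_t)\le d(\zeta_t,\nu_t),\qquad a_k(\zeta')\le a_k(\zeta)\le a_*+o(1).
\]
The averages $z^N=N^{-1}\sum_{k<N}\theta^{-k}\zeta'_{\cdot+k\tau}$ form a bounded sequence of pairs on $[0,\tau]$. Their periodicity defect is $(\theta^{-N}X'_{N\tau}-X'_0)/N$, which tends to $0$. By convexity, $\int_0^\tau d(z^N_t,\nu_t)^2\dd t\to0$.

Every weak cluster point $z$ is therefore a $\tau$-periodic pair with $z_t\preceq\zeta^*_t$ for a.e.\ $t$. Hence $J_\tau(z)\le\lambda\tau$ and $a_0(z)\le a_*$, which forces $z=\zeta^*$. So $z^N\to\zeta^*$ weakly, and
\[
\frac1N\sum_{k<N}a_k(\zeta'-\zeta^*)^2=\frac1N\sum_{k<N}a_k(\zeta')^2-2\langle z^N,\zeta^*\rangle+a_*^2\le o(1).
\]
In particular, the averages of $a_k(\zeta')^2$ tend to $a_*^2$. Since $a_k(\zeta-\zeta')^2=a_k(\zeta)^2-a_k(\zeta')^2$, the averages of $a_k(\zeta-\zeta')^2$ tend to $0$. The triangle inequality for $\Wt$ gives \eqref{eq:ces}.
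\end{proof}

We can now state the extension of \cite[Theorem 4.6]{WZ} to convex costs and constrained controls.

\begin{theorem}\label{thm:convex}
Assume (H1)--(H3), and let $F(t,\cdot)$ be convex for every $t$. Let $\mu_t=\PP_{X^*_t}$ and $\nu_t=\PP_{\zeta^*_t}$. Then Problem (CL-MFE) has an optimal $\tau$-periodic feedback $(\mathcal D,\alpha)$ with the following properties.

\noindent(i) Every solution satisfies \eqref{eq:ces} and $|J_T(\zeta)-\lambda T|\le K(1+\|X_0\|^2)$ for all $T\ge0$.

\noindent(ii) The family $\mu$ is a periodic measure of the closed-loop system: $\mu_{t+\tau}=\mu_t$, and every solution with $\PP_{X_0}=\mu_0$ has $\PP_{X_t}=\mu_t$ for all $t$. For a.e.\ $t$, the law $\nu_t$ is the image of $\mu_t$ under $x\mapsto(x,\alpha(t,x,\mu_t))$.

\noindent(iii) The value is
\[
V(\xi)=\lambda=\frac1\tau\int_0^\tau F(t,\nu_t)\dd t
=\min\Big\{\frac1\tau J_\tau(\zeta):\ \zeta\text{ a pair on any basis},\ X_\tau\preceq X_0\Big\}.
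\]

\noindent(iv) Suppose that $F(t,\cdot)-\kappa'\|\cdot\|^2$ is convex for some $\kappa'>0$ and all $t$. Then every solution satisfies $\Wt(\PP_{X_t},\mu_t)\to0$. Moreover, an arbitrary pair has $\mathcal E(\zeta)=\lambda$ if and only if
\[
\liminf_{T\to\infty}\frac1T\int_0^T\Wt(\PP_{\zeta_t},\nu_t)^2\dd t=0 .
\]
\end{theorem}

\begin{proof}
Take the feedback of Theorem \ref{thm:track}(i) with $\bar\zeta=\zeta^*$. Since $|J_T(\zeta^*)-\lambda T|\le K$, statement (i) follows from Theorem \ref{thm:track}, Proposition \ref{prop:ref}(ii) and Proposition \ref{prop:per}. In particular the feedback is optimal.

For (ii), let $\zeta$ be a solution with $\PP_{X_0}=\mu_0$. Then $\delta_0(X_0)=0$, so all $\ell_k(\zeta)$ vanish. Thus $\zeta_t\preceq\zeta^*_t$ for a.e.\ $t$, and $X_\tau\preceq X_0$. Proposition \ref{prop:dom}(ii) gives a pair $\tilde\zeta$ with
\[
\tilde\zeta_{t+k\tau}\preceq\zeta_t\preceq\zeta^*_t\qquad\text{for all $k$ and a.e.\ }t\in[0,\tau].
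\]
By Proposition \ref{prop:per}, $\tilde\zeta$ satisfies \eqref{eq:ces}, so the averages of $a_k(\tilde\zeta)^2$ tend to $a_0(\zeta^*)^2$. But $a_k(\tilde\zeta)\le a_0(\zeta)\le a_0(\zeta^*)$, and hence $a_0(\zeta)=a_0(\zeta^*)$. By \eqref{eq:norm}, $\PP_{\zeta_t}=\nu_t$ for a.e.\ $t\in[0,\tau]$. By continuity, $\PP_{X_t}=\mu_t$ for all $t\in[0,\tau]$. Repeating the argument on later periods proves (ii).

In (iii), the first two equalities are already known, and $\zeta^*$ is a competitor in the minimum. If $X_\tau\preceq X_0$, Proposition \ref{prop:dom}(ii) gives a pair whose cost on each period is at most $J_\tau(\zeta)$. Proposition \ref{prop:ref}(ii) then forces $J_\tau(\zeta)\ge\lambda\tau$.

For (iv), let $\zeta$ be any pair. Add an independent Brownian past to $\F_0$, so that $\zeta^*$ is defined on the same basis. Apply Proposition \ref{prop:ref}(ii) to $(\zeta+\zeta^*)/2$. Uniform convexity gives
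\begin{equation}\label{eq:mid}
J_T(\zeta)-\lambda T\ge\frac{\kappa'}2\int_0^T\|\zeta_t-\zeta^*_t\|^2\dd t-K .
\end{equation}
For a solution of the feedback, (i) now gives $a_k(\zeta-\zeta^*)\to0$, and \eqref{eq:sup} gives $\|X_t-X^*_t\|\to0$. The necessity of the last condition also follows from \eqref{eq:mid}. Its sufficiency follows from the Cauchy--Schwarz inequality and the bound
\[
F(t,\zeta_t)-F(t,\nu_t)\le K\big(1+\|\zeta^*_t\|+\Wt(\PP_{\zeta_t},\nu_t)\big)\Wt(\PP_{\zeta_t},\nu_t),
\]
which is (H2) applied to an optimal coupling.
\end{proof}

\begin{remark}
Theorem \ref{thm:convex} does not assert that the periodic feedback is well-posed. Theorem \ref{thm:track}(ii) with $\bar\zeta=\zeta^*$ gives a well-posed feedback that still satisfies (i), but that feedback need not be periodic.
\end{remark}

Finally we return to the LQ case. Assume (A1)--(A3) of Remark \ref{rem:scope}. For functions $P,\Pi,p$ of time, put $R^P=R+D^\top PD$, $\wh R^P=\wh R+\wh D^\top P\wh D$ and
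\begin{gather*}
\Theta^0=-(R^P)^{-1}(B^\top P+D^\top PC+S),\qquad
\wh\Theta^0=-(\wh R^P)^{-1}(\wh B^\top\Pi+\wh D^\top P\wh C+\wh S),\\
v^0=-(\wh R^P)^{-1}(\wh B^\top p+\wh D^\top P\sigma+\rho).
\end{gather*}
By \cite[Proposition 4.3, Corollary 4.4 and Proposition 4.5]{WZ}, the system
\begin{align*}
\dot P+A^\top P+PA+C^\top PC+Q&=(\Theta^0)^\top R^P\Theta^0,\\
\dot\Pi+\wh A^\top\Pi+\Pi\wh A+\wh C^\top P\wh C+\wh Q&=(\wh\Theta^0)^\top\wh R^P\wh\Theta^0,\\
\dot p+\wh A^\top p+\wh C^\top P\sigma+\Pi b+q&=(\wh\Theta^0)^\top\wh R^Pv^0
\end{align*}
has a $\tau$-periodic Lipschitz solution with $P,\Pi$ uniformly positive definite, and $\Theta^0,\wh\Theta^0$ are stabilizers as in (A3).

\begin{corollary}
Let $U=\R^m$, let $F$ be given by \eqref{eq:lq}, and assume (A1)--(A3). Then
\[
\lambda=\frac1\tau\int_0^\tau c_t\dd t,\qquad c=\langle P\sigma,\sigma\rangle+2\langle p,b\rangle-\langle\wh R^Pv^0,v^0\rangle .
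\]
The feedback $u=\Theta^0(X-\E X)+\wh\Theta^0\E X+v^0$ of \cite{WZ} is optimal among all pairs, and $\zeta^*$ is one of its solutions. The optimal pairs are exactly those described in Theorem \ref{thm:convex}(iv).
\end{corollary}

\begin{proof}
For any pair, put $y=\E X$, $Z=X-y$, $e=u-\E u-\Theta^0Z$ and $\hat e=\E u-\wh\Theta^0y-v^0$. It\^o's formula and completion of squares, as in \cite{WZ}, give
\[
F(t,\zeta_t)+\frac{\mathrm d}{\mathrm dt}\Big(\E\langle PZ,Z\rangle+\langle\Pi y,y\rangle+2\langle p,y\rangle\Big)
=c+\E\langle R^Pe,e\rangle+\langle\wh R^P\hat e,\hat e\rangle .
\]
Under the affine feedback, $e=\hat e=0$ and the second moments are bounded, so $\lambda\tau\le\int_0^\tau c_t\dd t$. Integrating the identity along $\zeta^*$ over one period gives the reverse inequality. It also shows that $e=\hat e=0$ a.e.\ along $\zeta^*$. Theorem \ref{thm:convex}(iv) applies by Remark \ref{rem:scope}.
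\end{proof}

\section{Examples}

In all examples $\tau=1$ and $U=\R^m$, and (H1) and (H3) clearly hold. The first shows that risk aversion cannot be removed from Theorem \ref{thm:main}.

\begin{example}
Let $n=m=1$, $\mathrm dX_t=u_t\dd t$, $X_0=0$ and
\[
F(X,u)=\|u\|^2+(\|X\|-1)^2+|\E X|^2 .
\]
This cost satisfies all of (H2) except risk aversion. The control $u_t=W_1\mathbf 1_{[1,2]}(t)$ has ergodic cost $0$. Now take any well-posed feedback. Since $W$ does not appear in the equation, two independent copies of its solution are both solutions on the product basis. They must coincide, so the solution is deterministic. Its ergodic cost is therefore at least $\min_y((|y|-1)^2+y^2)=\frac12$.
\end{example}

In the next two examples we identify $\R^2$ with $\mathbb C$ and consider
\begin{equation}\label{eq:rot}
\mathrm dX_t=(\mathrm i\gamma X_t+u_t)\dd t,\qquad\gamma/2\pi\text{ irrational}.
\end{equation}
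The second example shows that convexity cannot be removed from Theorem \ref{thm:convex}.

\begin{example}
Let
\[
F(X,u)=\|X-\E X\|^2+\|u\|^2+|\E u|+\big||\E X|-1\big|+(|\E X|-1)^2 .
\]
Then (H2) holds, so Theorem \ref{thm:main} applies. The pair $(e^{\mathrm i\gamma t},0)$ shows that $\lambda=0$.

Consider a pair whose laws are $k$-periodic, and put $y=\E X$ and $J=J_k(\zeta)$. The path $e^{-\mathrm i\gamma t}y_t$ has length $\int_0^k|\E u_t|\dd t$ on $[0,k]$. Hence $|e^{\mathrm i\gamma k}-1|\,|y_0|\le J$, and
\[
1-|y_0|\le\min_{t\in[0,k]}\big||y_t|-1\big|+\int_0^k|\E u_t|\dd t\le J .
\]
It follows that $\mathcal E(\zeta)=J/k\ge|e^{\mathrm i\gamma k}-1|/(3k)>0$. So no optimal pair has laws of integer period. The excess cost is at least $1/(3k)$ for infinitely many $k$, and thus the order $1/k$ given by Proposition \ref{prop:ref}(i) cannot be improved.
\end{example}

The last example shows that Theorem \ref{thm:convex} applies even when finite horizon minimizers approach no periodic regime.

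\begin{example}
For \eqref{eq:rot}, take the convex cost $F(X,u)=\|u\|^2+((\|X\|-1)^+)^2$. Here $\lambda=0$ and $\zeta^*=0$. From $X_0=1$, the only minimizer of $J_T$ is $u=0$, for every $T$. Its state satisfies $|X_{t+1}-X_t|=|e^{\mathrm i\gamma}-1|>0$, so it approaches no $1$-periodic family of laws, even in time average. In contrast, $d(\zeta_t,\nu_t)=\|\zeta_t\|$ in this example. By Theorem \ref{thm:track}(i), the optimal feedback of Theorem \ref{thm:convex} drives every solution to $0$ exponentially fast, at bounded total cost.
\end{example}

\end{document}
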